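# A Short Proof of the Qiu–Magnanti Sensitivity Theorem for Variational Inequalities on Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a variational inequality over a fixed polyhedron whose function depends on a parameter. Suppose the function is continuous near a given solution and differentiable at it, with a Jacobian that is positive definite on the span of the critical cone. Qiu and Magnanti showed that the local solution set is then nonempty, and is Lipschitz continuous and directionally differentiable at that solution, although it need not be a singleton. We derive all three conclusions from one elementary inequality, applied at two scales, together with Brouwer's theorem. The proof uses no multipliers, no linear programming, no reduction lemma and no generalized derivatives. It also shows that a convergence condition in the original theorem is redundant. We recover the authors' companion results under their weaker hypotheses and apply the theorem to traffic equilibria with fixed demands.

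**Key words.** Sensitivity Analysis, Variational Inequalities, Critical Cone, Directional Derivative.

## 1. Introduction

This paper concerns the response of a variational inequality over a polyhedron to small changes in its data. Problems of this kind describe equilibria in traffic networks and spatial markets, where the data are estimates and the equilibrium may not be unique. Qiu and Magnanti [1987] gave conditions under which all nearby perturbed solutions have a common directional derivative, which solves a linear variational inequality. Our purpose is to give a simpler proof of their theorem.

The original proof has five stages. It confines the perturbed solutions to one face of the polyhedron by a stability property of linear programs, and then proves a Lipschitz bound. Next it uses simplex bases to select multipliers that obey a similar bound. It passes to the limit in the complementarity conditions, and finally eliminates the multipliers.

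Several other approaches have since appeared. Kyparisis [1992] rederived the differentiability results under more general assumptions, and Shapiro [2005] studied such questions through gap functions. King and Rockafellar [1992] and Dontchev and Rockafellar [2014] work with generalized equations. In that framework one differentiates the normal cone mapping by Robinson's reduction lemma (Lemma 2E.4 in the latter book), and obtains the Lipschitz bound from a criterion for isolated calmness (see also Cibulka, Dontchev and Kruger [2017]). Existence requires a further argument, such as the degree theory used by Facchinei and Pang [2003].

The closest work, and the simplest that we know, is that of Christof and Wachsmuth [2017], in a tradition going back to Mignot [1976] and Haraux [1977]. They pass to the limit directly in the inequality satisfied by the difference quotients. Their general theorem, however, *assumes* that perturbed solutions exist and satisfy a Lipschitz bound (see their Corollary 3.1). It also expresses the limit through a second subderivative, which must then be computed.

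Our observation is that the limit step can supply its own hypotheses. We state it for a single test vector and an arbitrary scale. When the scale is the size of the perturbation, it identifies the derivative. When the scale is the displacement of the solution and the test vector is zero, it gives the Lipschitz bound. The zero test vector remains admissible when the polyhedron is cut down to a small ball, so the same bound turns a Brouwer fixed point into a true solution. Thus the main proof never needs to know on which face a perturbed solution lies, and it uses no theorem about polyhedra.

The individual devices are not ours. Lemma 3.1 is a polyhedral version of the computation in Lemma 2.4 and Theorem 2.13 of Christof and Wachsmuth. Normalizing a sequence that violates an estimate is a standard way to use second-order conditions (see, for example, Bonnans [1994]). Qiu and Magnanti themselves restrict the problem to a small neighborhood, and solvability on compact convex sets is due to Hartman and Stampacchia [1966]. The contribution is the arrangement, in which one short lemma replaces the auxiliary results listed above.

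Section 2 states the assumptions and results, and Section 3 proves them. Section 4 treats traffic equilibria with fixed demands. Section 5 gives two examples that mark the limits of the argument.

## 2. Formulation

Let $P=\{x\in R^n \mid Ax\ge b\}$ and $F:P\times R^m\to R^n$. We write $S(\varepsilon)$ for the solution set of

$$\mathrm{VI}(\varepsilon):\quad \text{find } x\in P \text{ with } F(x,\varepsilon)^T(y-x)\ge 0 \text{ for all } y\in P.$$

Suppose $x^*\in S(\varepsilon^*)$. After a translation, $x^*=0$ and $\varepsilon^*=0$. Let $c=F(0,0)$, let $A_1$ consist of the rows of $A$ that are binding at $0$, and let $B_r$ be the closed Euclidean ball of radius $r$ about $0$. The *critical cone*, which Qiu and Magnanti denote by $P^\perp$, is

$$K=\{v\mid A_1v\ge 0,\ c^Tv=0\}.$$

The main proof uses two properties of $P$ besides closedness and convexity. Both are immediate from the definitions:

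$$y\in P\ \Longrightarrow\ A_1y\ge 0\ \text{ and }\ c^Ty\ge 0, \tag{2.1}$$

$$A_1v\ge 0\ \Longrightarrow\ tv\in P\ \text{ for all small } t>0. \tag{2.2}$$

Let $U$ be a neighborhood of $0$. The following notions are those of Qiu and Magnanti.

**Definition 2.1.** $S(\varepsilon)\cap U$ is *Lipschitz continuous* at $(0,0)$ if, for some $L$, it lies in $B_{L\|\varepsilon\|}$ for all small $\varepsilon$.

**Definition 2.2.** $S(\varepsilon)\cap U$ is *directionally differentiable* at $(0,0)$ if for each $\varepsilon_0\in R^m$ there is a vector $d(\varepsilon_0)$ such that $x(t)/t\to d(\varepsilon_0)$ as $t\to0^+$, for every choice of $x(t)\in S(t\varepsilon_0)\cap U$.

Whether or not the derivative exists, $D(\varepsilon_0)$ denotes the set of limits of sequences $x_k/t_k$ with $t_k\to0^+$ and $x_k\in S(t_k\varepsilon_0)\cap U$.

We keep the original numbering of the assumptions, and write the third in sequential form.

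**Assumption 2.1.** (Continuity) $F$ is continuous on a neighborhood of $(0,0)$ in $P\times R^m$.

**Assumption 2.2.** (Convergence) For some $L_0$, $\|F(x,\varepsilon)-F(x,0)\|\le L_0\|\varepsilon\|$ for all small $x\in K$ and all small $\varepsilon$.

**Assumption 2.3.** (Differentiability) $F$ is differentiable at $(0,0)$, with partial Jacobians $M$ and $N$. That is, if $t_k\to0^+$, $x_k\in P$, $x_k/t_k\to u$ and $\varepsilon_k/t_k\to e$, then

$$[F(x_k,\varepsilon_k)-c]/t_k\to Mu+Ne.$$

**Assumption 2.4.** $F(\cdot,0)$ is differentiable at $0$ with Jacobian $M$, and $v^TMv>0$ for all nonzero $v\in\operatorname{span}(K)$.

**Assumption 2.4′.** The same, with positivity required only for nonzero $v\in K$.

The linearized problem in the direction $\varepsilon_0$ is

$$\mathrm{VI}^\perp:\quad \text{find } u\in K \text{ with } (Mu+N\varepsilon_0)^T(v-u)\ge0 \text{ for all } v\in K.$$

We prove the following statements, for a suitable $U$.

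(i) Under Assumptions 2.1 and 2.4′, together with either 2.2 or 2.3, $S(\varepsilon)\cap U$ is nonempty for small $\varepsilon$ and is Lipschitz continuous at $(0,0)$.

(ii) Under Assumptions 2.1, 2.3 and 2.4′, $D(\varepsilon_0)$ is a nonempty bounded set of solutions of $\mathrm{VI}^\perp$.

(iii) Under Assumptions 2.1, 2.3 and 2.4, $S(\varepsilon)\cap U$ is directionally differentiable at $(0,0)$, and $d(\varepsilon_0)$ is the unique solution of $\mathrm{VI}^\perp$.

Statement (iii) is the main theorem. The three statements contain, respectively, Theorem 3.1.1, Theorem 3.2.1 and Corollary 3.2.1 of Qiu and Magnanti, each of which imposes Assumption 2.2.

## 3. Description of the Proof

Both parts of this section rest on the following lemma.

**Lemma 3.1.** *Let $t_k\to0^+$, $x_k\in P$ and $g_k\in R^n$ satisfy $x_k/t_k\to u$ and $(g_k-c)/t_k\to w$. Suppose $v\in K$ and $g_k^T(t_kv-x_k)\ge0$ for all large $k$. Then $u\in K$ and $w^T(v-u)\ge0$.*

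**Proof.** Write $g_k=(g_k-c)+c$ in the hypothesis and divide by $t_k^2$. Using $c^Tv=0$ and (2.1), we get

$$\left(\frac{g_k-c}{t_k}\right)^T\left(v-\frac{x_k}{t_k}\right)\ \ge\ \frac{c^Tx_k}{t_k^2}\ \ge\ 0. \tag{3.1}$$

Letting $k\to\infty$ gives $w^T(v-u)\ge0$. Multiplying (3.1) by $t_k$ before taking the limit gives $c^Tu=0$. Finally, $A_1u\ge0$ by (2.1). □

### 3.1. Existence and Lipschitz continuity of the perturbed solutions

For a positive integer $k$, let $P_k=P\cap B_{1/k}$. Let $S_k(\varepsilon)$ be the solution set of $\mathrm{VI}(\varepsilon)$ with $P_k$ in place of $P$. Clearly $S(\varepsilon)\cap B_{1/k}\subseteq S_k(\varepsilon)$.

We use two textbook facts about a nonempty compact convex set $C\subseteq R^n$. First, every continuous map of $C$ into itself has a fixed point (Brouwer's theorem). Second, the nearest-point map $\Pi$ onto $C$ is continuous and satisfies $(\Pi(z)-z)^T(y-\Pi(z))\ge0$ for all $y\in C$.

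**Theorem 3.1.1.** *Under Assumptions 2.1, 2.3 and 2.4′, there are a neighborhood $U$ of $0$ and a number $L$ such that*

$$\emptyset\ne S(\varepsilon)\cap U\subseteq B_{L\|\varepsilon\|}\quad\text{for all small }\varepsilon.$$

**Proof.** We claim that for every sufficiently large $k$,

$$\|x\|\le k\|\varepsilon\|\quad\text{for all }\varepsilon\text{ and all }x\in S_k(\varepsilon). \tag{3.1.1}$$

Otherwise, for infinitely many $k$ there are $\varepsilon_k$ and $x_k\in S_k(\varepsilon_k)$ with $t_k:=\|x_k\|>k\|\varepsilon_k\|$. Then $t_k\to0^+$ and $\varepsilon_k/t_k\to0$. Along a subsequence, $x_k/t_k$ tends to a unit vector $u$, and Assumption 2.3 gives

$$[F(x_k,\varepsilon_k)-c]/t_k\to Mu. \tag{3.1.2}$$

Since $0\in P_k$, Lemma 3.1 applies with $g_k=F(x_k,\varepsilon_k)$ and $v=0$. It yields $u\in K$ and $u^TMu\le0$, contrary to Assumption 2.4′. This proves the claim.

Fix $k$ so large that (3.1.1) holds and $F$ is continuous on $P_k\times B_{1/k}$. Let $\|\varepsilon\|<1/k^2$, and let $\Pi$ be the nearest-point map onto $P_k$. The map $x\mapsto\Pi(x-F(x,\varepsilon))$ has a fixed point $x\in P_k$, and the inequality for $\Pi$ says that $x\in S_k(\varepsilon)$. By (3.1.1), $\|x\|<1/k$. Hence for any $y\in P$, the point $x+s(y-x)$ lies in $P_k$ for small $s>0$. Testing with this point gives $F(x,\varepsilon)^T(y-x)\ge0$, so $x\in S(\varepsilon)$. The theorem follows with $U=B_{1/k}$ and $L=k$. □

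The main theorem needs nothing more from this subsection. To complete statement (i), we also treat the case in which $F$ need not be differentiable in $\varepsilon$. Assumption 2.2 controls $F$ only on $K$, so in this case we must locate the solutions.

**Lemma 3.1.1.** *Suppose $F$ is continuous at $(0,0)$. If $x_k\in S_k(\varepsilon_k)$ and $\varepsilon_k\to0$ along an infinite set of indices, then $x_k\in K$ for all but finitely many of them.*

**Proof.** See Appendix A. □

**Theorem 3.1.2.** *The conclusion of Theorem 3.1.1 also holds under Assumptions 2.1, 2.2 and 2.4′.*

**Proof.** Assumption 2.3 served only to establish (3.1.2). By Lemma 3.1.1, the points $x_k$ in that proof eventually lie in $K$. Assumptions 2.2 and 2.4′ then give

$$F(x_k,\varepsilon_k)=F(x_k,0)+O(\|\varepsilon_k\|)=c+Mx_k+o(t_k),$$

which implies (3.1.2). □

### 3.2. Directional differentiability of the perturbed solutions

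Let $U$ and $L$ be as in Theorem 3.1.1, and let $\varepsilon_0\in R^m$.

**Theorem 3.2.1.** *Under Assumptions 2.1, 2.3 and 2.4′, $D(\varepsilon_0)$ is a nonempty subset of $B_{L\|\varepsilon_0\|}$, and each of its points solves $\mathrm{VI}^\perp$.*

**Proof.** For small $t>0$, Theorem 3.1.1 shows that points $x\in S(t\varepsilon_0)\cap U$ exist and satisfy $\|x/t\|\le L\|\varepsilon_0\|$. This gives the first assertion.

Now let $t_k\to0^+$, $x_k\in S(t_k\varepsilon_0)$ and $x_k/t_k\to u$. For any $v\in K$, (2.2) gives $t_kv\in P$ for large $k$. Thus Lemma 3.1 applies with $g_k=F(x_k,t_k\varepsilon_0)$ and $w=Mu+N\varepsilon_0$. Since $v\in K$ is arbitrary, $u$ solves $\mathrm{VI}^\perp$. □

**Corollary 3.2.1.** (Main theorem) *Under Assumptions 2.1, 2.3 and 2.4, $S(\varepsilon)\cap U$ is nonempty for small $\varepsilon$ and is directionally differentiable at $(0,0)$. The derivative $d(\varepsilon_0)$ is the unique solution of $\mathrm{VI}^\perp$.*

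**Proof.** By Theorem 3.2.1, $\mathrm{VI}^\perp$ has a solution. If $u$ and $u'$ are solutions, testing each with the other and adding gives $(u-u')^TM(u-u')\le0$. As $u-u'\in\operatorname{span}(K)$, it follows that $u=u'$. For any choice of $x(t)\in S(t\varepsilon_0)\cap U$, the quotient $x(t)/t$ is bounded as $t\to0^+$ and has this solution as its only limit point. It therefore converges to it. □

**Remark.** Example 2.2 of Qiu and Magnanti is intended to show that Assumption 2.2 cannot be dropped. It does not conflict with Corollary 3.2.1. The function there satisfies $F(x,0)=x$ and $F(2t,t^2)=0$, so it violates Assumption 2.3 at $(u,e)=(2,0)$.

One might instead read their Assumption 2.3 as applying only when $e\ne0$, and retain Assumption 2.2. Our proof covers that reading too. Theorem 3.1.2 then supplies existence and the bound, and the present subsection uses differentiability only with $e=\varepsilon_0$. The case $\varepsilon_0=0$ is immediate because $S(0)\cap U=\{0\}$.

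## 4. Perturbed traffic equilibria with fixed demands

In a traffic model the costs depend on link flows, while feasibility is expressed through path flows. The feasible set therefore has the form

$$P=\{x\mid Ax+Ez\ge b\text{ for some }z\}. \tag{4.1}$$

Qiu and Magnanti treat this case by a second multiplier argument (their Theorem 4.1.1). It suffices, however, to identify the critical cone. With $x^*=0$ as before, choose any $z^*$ with $Ez^*\ge b$. Let $I=\{i\mid E_iz^*=b_i\}$, where the subscript $i$ denotes a row.

**Theorem 4.1.** *Statements (i)–(iii) hold for the set (4.1), under the same assumptions, with*

$$K=\{v\mid c^Tv=0,\ \text{and for some } w,\ A_iv+E_iw\ge0\text{ for all }i\in I\}.$$

**Proof.** By Fourier–Motzkin elimination, a projection of a polyhedron is a polyhedron, so Section 3 applies to $P$. By (2.1) and (2.2), its critical cone consists of the vectors $v$ with $c^Tv=0$ and $tv\in P$ for some $t>0$. If $tAv+Ez\ge b$, then $w=(z-z^*)/t$ satisfies the displayed inequalities. Conversely, if $(v,w)$ satisfies them, then $(tv,z^*+tw)$ satisfies the constraints in (4.1) for small $t>0$. □

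For a network, the feasible link flows are $\{\Delta h\mid\Gamma h=q,\ h\ge0\}$. Here $\Delta$ is the link-path incidence matrix, $\Gamma$ is the incidence matrix of origin-destination pairs and paths, and $q$ is the demand. If $h^*$ is an equilibrium path flow and $c$ is the vector of equilibrium link costs, then

$$K=\{\Delta h\mid c^T\Delta h=0,\ \Gamma h=0,\ h_p\ge0\text{ whenever }h_p^*=0\}.$$

This cone depends only on the feasible link flows, the equilibrium link flow and $c$. Hence the derivative is independent of the choice of $h^*$, in agreement with Patriksson and Rockafellar [2003]. We do not treat the elastic-demand model, in which Assumption 2.4 can fail.

## 5. Examples

**Example 5.1.** The existence assertion implies Brouwer's theorem, so the one nonelementary tool in our proof is intrinsic to the result. Let $G$ be a continuous map of $B_1$ into itself, extended to $R^n$ by composition with the nearest-point map. Take $P=R^n$ and a scalar parameter, and set

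$$F(x,0)=x,\qquad F(x,\varepsilon)=x-\varepsilon^2G(x/\varepsilon^2)\quad(\varepsilon\ne0).$$

Since $\|F(x,\varepsilon)-x\|\le\varepsilon^2$, Assumptions 2.1–2.4 hold, with $M$ the identity and $N=0$. If $x\in S(\varepsilon)$ and $\varepsilon\ne0$, then $F(x,\varepsilon)=0$, so $x/\varepsilon^2$ is a fixed point of $G$.

**Example 5.2.** Qiu and Magnanti conjectured that, under the hypotheses of their Theorem 3.2.1, $D(\varepsilon_0)$ is the whole solution set of $\mathrm{VI}^\perp$. A small change to one of their examples shows that the inclusion can be strict. Let $P=R^2_+$ and

$$F(x,\varepsilon)=(x_1+x_2-\varepsilon+\varepsilon^2,\ \ x_1+x_2-\varepsilon).$$

Here $K=R^2_+$ and $v^TMv=(v_1+v_2)^2$, so Assumptions 2.1, 2.2, 2.3 and 2.4′ hold. The solutions are the points with $x\ge0$, $F\ge0$ and $x^TF=0$. For $\varepsilon>0$ we have $F_1>F_2\ge0$ at a solution, which forces $x_1=0$ and then $x_2=\varepsilon$. Thus $D(1)=\{(0,1)\}$, whereas every $u\ge0$ with $u_1+u_2=1$ solves $\mathrm{VI}^\perp$.

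## 6. Conclusions

The Qiu–Magnanti theorem follows from inequality (3.1) and Brouwer's theorem. At the scale of the solution, the inequality gives the Lipschitz bound and, through it, existence. At the scale of the perturbation, it gives the linearized problem. The term $c^Tx_k/t_k^2$ has a favorable sign, so there is no need to prove that it vanishes. This is why the main proof can do without an analysis of faces. Polyhedrality enters in an essential way only through (2.2), which makes every critical direction available as a test vector.

## Appendix A: Proof of Lemma 3.1.1

We use the familiar device of fixing the binding constraints along a subsequence (compare Lemma 2.1 of Hang, Jung and Sarabi [2022]).

**Proof.** Suppose $x_k\notin K$ for infinitely many $k$. These points are nonzero and tend to $0$. Pass to a subsequence of them along which the set of binding constraints of $Ax\ge b$ is constant and $x_k/\|x_k\|$ converges. After discarding finitely many terms, $x_j^Tx_k>0$ for all remaining $j$ and $k$.

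Since $x_k\to0$, each of the common binding constraints has right-hand side zero. It therefore stays binding at $x_k-sx_j$, while the other constraints stay slack for small $s>0$. Also $\|x_k-sx_j\|\le\|x_k\|$ for small $s>0$, because $x_j^Tx_k>0$. So $x_k-sx_j\in P_k$, and testing with this point gives

$$F(x_k,\varepsilon_k)^Tx_j\le0.$$

Letting $k\to\infty$ with $j$ fixed yields $c^Tx_j\le0$. By (2.1), $x_j\in K$, a contradiction. □
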